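# Unordered Node Sets Capture the Weisfeiler-Leman Hierarchy on Graphs without Small Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs) are usually analyzed on ordered tuples of nodes, but often implemented on unordered sets. Set-based models are no stronger than the Weisfeiler-Leman (WL) hierarchy. It has been unclear whether larger sets can make up for the missing order, even at the level of 3-WL. We prove that they can, unless the graph has a symmetry of bounded size. For every $j$ there is a $k$ such that the $k(\leq)$-SetWL test of Zhao, Härtel, Shah and Akoglu subsumes $j$-WL on every graph whose nontrivial fractional automorphisms all move more than $k$ nodes. The value of $k$ does not depend on the size of the graph, its degrees, or the number of WL rounds. The test is used unchanged, with no repeated nodes, weights or labels. The result covers all strongly regular graphs, all graphs of large girth and minimum degree at least two, and Cai-Fürer-Immerman graphs over bases of large girth. The proof stores the order of a tuple in a bounded set of further nodes, which is found by a minimum-cut argument for matrix rank. In contrast, for relational structures of arity four, no set size subsumes 6-WL.

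## 1 Introduction

Message passing networks distinguish no more graphs than color refinement [2, 3]. A standard remedy is to pass messages between $j$-tuples of nodes. This yields the power of the $j$-WL test [4], which grows strictly with $j$ [5]. Tuples are expensive, so several practical models use unordered sets instead [1, 3, 6].

Zhao et al. [1] made this step systematic. Their test $k(\leq)$-SetWL colors all sets of at most $k$ nodes, and passes messages between sets that differ in one node. They showed that it is bounded by $k$-WL, and that it separates certain graphs which $(k-1)$-WL does not. They also conjectured that neither order nor repetition is needed. Their lower bound concerns particular pairs of graphs, however. It leaves open that some pairs separated by 3-WL defeat sets of any prescribed size.

The difficulty is that a set cannot say which of its nodes is which. The order has to be recorded by adding other nodes of the same graph. These must in turn be told apart from the original nodes and from each other. The record must also stay bounded in size over unboundedly many rounds. For general relational structures this cannot be done (Sec. 5).

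**Present Work.** We show that it can be done in all graphs without small symmetries (Theorem 4). On these graphs, every level of the tuple hierarchy lies below some level of the set hierarchy. The proof has three parts. **First**, we define a *frame*, a set of extra nodes that orders a given set. We show that bounded frames give an exact simulation of $j$-WL (Sec. 3.2). **Second**, we prove that bounded frames exist whenever the graph has no small fractional automorphism (Sec. 3.3). This is the main step. **Third**, we show that the simplest small symmetries, twins, are harmless (Sec. 3.4).

We do not settle the case of arbitrary graphs, and our compactness argument gives no explicit value of $k$.

## 2 Related Work

**Set-based WL tests.** Morris et al. introduced refinement on $k$-sets for kernels [6] and for GNNs [3]. The closest work to ours is [1], whose test we analyze. We know of no earlier simulation of $j$-WL by plain sets for any $j\ge3$. Refinement on unordered pairs leads to Jordan schemes, and can be strictly weaker than its ordered counterpart [7]. Our Lemma 1 is a truncated relative of known counting identities for equitable partitions of the hypercube [8].

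**Symmetry breaking.** The *motion* of a graph is the least number of nodes moved by a nontrivial automorphism. Babai [9] proved Tucker's conjecture that a connected, locally finite graph of infinite motion has a node set with trivial stabilizer. His proof uses the classification of finite simple groups. Theorem 2 is similar in spirit. It has a stronger hypothesis, but it allows unbounded degrees and produces a set of bounded size. Its asymmetry must also be visible to refinement, where no group is available.

**Rank connectivity.** Ranks of cuts govern flow in linear relay networks [11]. The uncrossing in Lemma 7 follows a pattern known from Tutte's linking theorem; compare the ordering of non-flexible elements in [12]. We also use the box argument of Erdős [14]. The example in Sec. 5 is in the spirit of Pouzet's relations that are not determined by their restrictions [16].

## 3 Tuples from sets: the power of $k(\leq)$-SetWL

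The proofs are in Appendix A.

**Notation:** Graphs are finite, simple and undirected, and may have node labels. We write $S+x$ and $S-x$ for adding and removing a node, and $\{\!\{\cdot\}\!\}$ for a multiset. The tuple $v[x/i]$ is $v$ with its $i$-th entry replaced by $x$.

### 3.1 Preliminaries: Stable Colorings of Tuples and Sets

For $j\ge2$, $j$-WL starts from the atomic type $wl^0(v)$ of each $j$-tuple $v$. The color $wl^{t+1}(v)$ consists of $wl^t(v)$ and the ordered list of multisets $\{\!\{wl^t(v[x/i]):x\in V\}\!\}$ for $i=1,\dots,j$. Two graphs are *$j$-WL equivalent* if their multisets of colors agree in every round. This holds exactly when Duplicator wins the bijective $j$-pebble game [15].

The test $k(\leq)$-SetWL starts from the isomorphism type of $G[S]$, for $1\le|S|\le k$. Each update records, among other data, the old color of $S$ and the multisets of colors of the sets $S-x$ and $S+x$.

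We need only the following properties of its limit. A coloring $\chi$ of the subsets of size at most $k$ of $V(G)$ and of $V(H)$ is **$k$-stable** if the two empty sets have the same color and:

- **(S1)** $\chi(S)$ determines $|S|$, the label if $|S|=1$, and adjacency if $|S|=2$.
- **(S2)** $\chi(S)$ determines $\{\!\{\chi(S-x):x\in S\}\!\}$.
- **(S3)** If $|S|<k$, then $\chi(S)$ determines $\{\!\{\chi(S+x):x\notin S\}\!\}$.

Here "determines" means that any two sets of the same color, in either graph, agree. The definition applies in the same way to a single graph.

If $k(\leq)$-SetWL does not distinguish $G$ and $H$, its limit coloring is $k$-stable once the empty sets get a common new color. This coloring is also invariant under automorphisms.

### 3.2 From Sets to Tuples: Recovering Ordering

A **frame** for $S\subseteq V(G)$ is a set $Y$ disjoint from $S$, with $|S\cup Y|\le k$, such that:

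- **(F1)** $Y$ is the only subset of $S\cup Y$ with color $\chi(Y)$.
- **(F2)** The colors $\chi(Y+x)$, for $x\in S$, are pairwise distinct.

The *size* of the frame is $|S\cup Y|$. Inside $S\cup Y$, refinement can first locate $Y$ and then name every node of $S$.

**Theorem 1.** *Let $\chi$ be a $k$-stable coloring of $G$ and $H$. Suppose that in $G$ every set of at most $j$ nodes has a frame of size at most $\ell$, and every set of at most $(\ell+1)^{j+1}$ nodes has a frame. Then $G$ and $H$ are $j$-WL equivalent.*

Two levels of frames suffice for any number of rounds. A large frame holds an old small frame and a new one together, so that information can pass between them.

### 3.3 From Large Motion to Frames: Breaking Symmetry

A partition of $V(G)$ is *equitable* if any two nodes in the same cell have the same label and the same number of neighbors in every cell. Its *support* is the union of its non-singleton cells. The **fractional motion** $\mathrm{fm}(G)$ is the least size of a nonempty support, or $\infty$ if there is none. Equitable partitions correspond to fractional automorphisms [17], which explains the name.

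Frames need some hypothesis of this kind, since no two-element set has a frame in a complete graph.

**Theorem 2.** *For every $m$ there is an integer $s(m)$ with the following property. If $\mathrm{fm}(G)>s(m)$ and $\chi$ is a $k$-stable coloring of $G$ with $k\ge s(m)$, then every set of at most $m$ nodes has a frame of size at most $s(m)$.*

The frame has three parts. *Markers* separate nodes that many other nodes can tell apart. *Landmarks* provide a notion of distance. A minimal *network* then carries these distinctions to $S$, one node at a time.

### 3.4 From Graphs to Reduced Graphs: Removing Twins

Two nodes are *twins* if exchanging them is an automorphism. To *contract twins*, replace every twin class by one node. Its new label records the old label, the size of the class, and whether the class is a clique. Repeating this until no twins remain gives the *reduced graph* $G^\circ$.

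**Theorem 3.** *Let $k\ge3$, and let $G_1,H_1$ arise from $G,H$ by contracting twins once.*

1. *If $G,H$ have an automorphism-invariant $k$-stable coloring, then so do $G_1,H_1$.*
2. *If $G_1,H_1$ are $j$-WL equivalent, then so are $G,H$.*

### 3.5 The Set Hierarchy Reaches Every Level of WL

**Theorem 4 (Main theorem).** *For every $j\ge2$ there is a $k$ such that the following holds for all graphs $G,H$ with $\mathrm{fm}(G^\circ)>k$. If $j$-WL distinguishes $G$ and $H$, then so does $k(\leq)$-SetWL.*

Nothing is assumed about $H$. If $\mathrm{fm}(G)>2$, then $G^\circ=G$.

**Corollary 4.1.** *For every $j\ge2$ there is a $k$ such that the conclusion of Theorem 4 holds whenever $G$ is one of the following:*

1. *a graph in which, for any two nodes, more than $k$ nodes are adjacent to exactly one of them;*
2. *a graph of minimum degree at least $2$ and girth greater than $2k$;*
3. *a labeled Cai-Fürer-Immerman (CFI) graph over a base graph of girth greater than $k$;*
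4. *a strongly regular graph.*

A test *identifies* a graph if it distinguishes it from every non-isomorphic graph.

**Corollary 4.2.** *Let $\mathcal C$ be a class of graphs in which $\mathrm{fm}(G^\circ)\to\infty$ as $|V(G)|\to\infty$. Some level of WL identifies all graphs in $\mathcal C$ if and only if some level of SetWL does.*

## 4 Tuples from sets: the power of SetGNN

With injective layers, $(k,k)(\leq)$-SetGNN matches $k(\leq)$-SetWL round by round [1, Theorem 6]. On the graphs of Theorem 4, a sufficiently deep SetGNN therefore separates every pair that $j$-WL separates.

The theorem in [1] assumes a base encoder that distinguishes all graphs on at most $k$ nodes, whereas the implementation uses GIN. For our conclusion this assumption is unnecessary. Theorem 4 uses only (S1)–(S3) and invariance under automorphisms. With injective layers, these hold in the limit as soon as the base encoder separates node labels and tells an edge from a non-edge.

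## 5 Limits of the Set Hierarchy

SetWL makes sense on any relational structure, starting from the isomorphism types of induced substructures. There, order cannot in general be recovered.

**Theorem 5.** *For every $k$ there are two structures with a single $4$-ary relation that $6$-WL distinguishes and $k(\leq)$-SetWL does not.*

These structures hide information in symmetries of three elements. An extension of Theorem 4 to all graphs would have to show that small symmetries cannot do this when all relations are binary.

## 6 Conclusion

On graphs without small symmetries, replacing tuples by sets costs only a bounded increase in size. Two questions remain open. One is whether the hypothesis on fractional motion can be removed. The other is how fast $k$ must grow with $j$. Theorem 1 is quantitative, so explicit bounds on frames would give explicit bounds on $k$.

# A Appendix: Proofs of Theorems

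## A.1 Proof of Theorem 1

By counting chains, $\chi(S)$ determines the number of subsets of $S$ of each color, and the number of supersets of each color.

**Lemma 1.** *For colors $a,b$, the number of sets $Z$ disjoint from $S$ with $\chi(S\cup Z)=a$ and $\chi(Z)=b$ is determined by $\chi(S)$.*

*Proof.* Write $|a|$ for the size of the sets of color $a$. We may assume $|a|=|b|+|S|$. The sum
$$\sum_{M\supseteq S,\ |M|\le|a|}(-1)^{|a|-|M|}\,\#\{W\supseteq M:\chi(W)=a\}\cdot\#\{Z\subseteq M:\chi(Z)=b\}$$
is determined by $\chi(S)$. For fixed $Z$ and $W$, the set $M$ ranges over the interval between $S\cup Z$ and $W$. The signs add up to $1$ if $W=S\cup Z$, and to $0$ otherwise. In the first case, the sizes force $Z\cap S=\emptyset$. ∎

Call a map $\pi$ on $S$ *faithful* if $\chi(\pi T)=\chi(T)$ for all $T\subseteq S$.

**Lemma 2.** *Let $Y$ be a frame for $S$, let $W=S\cup Y$, and let $\chi(W')=\chi(W)$. Then there is a partition $W'=Y'\cup\pi S$, with $\pi$ faithful, such that for every $T\subseteq S$ the set $Y'\cup\pi T$ is the only subset of $W'$ with color $\chi(Y\cup T)$. In particular, all faithful bijections $W\to W'$ agree on $S$.*

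*Proof.* By (F1) and (F2), each of the colors $\chi(Y)$ and $\chi(Y+x)$, for $x\in S$, occurs exactly once in $W$. So each occurs exactly once in $W'$, on sets of the form $Y'$ and $Y'+\pi x$. This defines a bijection $\pi:S\to W'\setminus Y'$.

A subset of $W'$ with color $\chi(Y\cup T)$ exists. It contains $Y'$ and every $Y'+\pi x$ with $x\in T$, so it equals $Y'\cup\pi T$.

Let $n(U)$ count the subsets of $U$ with color $\chi(T)$. The sum $\sum_{T_1\subseteq T}(-1)^{|T\setminus T_1|}n(Y\cup T_1)$ counts such subsets of $Y\cup T$ that contain $T$, so it equals $1$. The corresponding sum for $Y'$ and $\pi T$ has the same terms. Hence $\chi(\pi T)=\chi(T)$. ∎

**Main Proof.** For every $v\in V(G)^j$, fix a set $W_v$ of size at most $\ell$ that consists of the entries of $v$ and a frame for them. We prove the following by induction on $t$.

> Every faithful map $\pi$ from $W_v$ into $G$ or $H$ satisfies $wl^t(\pi v)=wl^t(v)$.

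For $t=0$ this follows from (S1). Assume it for $t$. Call a map on $U$ *$t$-faithful* if it is faithful and preserves $wl^t$ on $U^j$.

*Step 1: $t$-faithful maps exist.* Let $U\subseteq V(G)$ with $1\le|U|\le\ell+1$. The set $U^+=\bigcup_{u\in U^j}W_u$ has at most $(\ell+1)^{j+1}$ nodes, so it has a frame $Y^+$. Put $Z=Y^+\cup(U^+\setminus U)$. By Lemma 2, $Z$ is a frame for $U$.

Call $Z'$ a *completion* of $U'$ if it is disjoint from $U'$ and satisfies $\chi(U'\cup Z')=\chi(U\cup Z)$ and $\chi(Z')=\chi(Z)$. By Lemma 1, all sets of color $\chi(U)$ have the same number $N\ge1$ of completions. For each completion, Lemma 2 gives a faithful map on $U^+$. By the induction hypothesis, it restricts to a $t$-faithful bijection $\varphi:U\to U'$ with
$$\chi(Z'+\varphi u)=\chi(Z+u)\qquad\text{for all }u\in U. \tag{1}$$

*Step 2: counting extensions.* Let $W=W_v$, let $\pi$ be faithful on $W$, and let $W'$ be either $W$ or $\pi W$. For $x\notin W$, say that $x'\notin W'$ *matches* $x$ if some $t$-faithful bijection $W+x\to W'+x'$ sends $x$ to $x'$. We claim that the number of matches of $x$ is the same for both choices of $W'$.

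Apply Step 1 to $U=W+x$. Let $O$ be the orbit of $x$ under the $t$-faithful permutations of $U$, and put $\Gamma=\{\chi(Z+u):u\in O\}$. Count the pairs $(x',Z')$ in which $Z'$ is a completion of $W'+x'$ and $\chi(Z'+x')\in\Gamma$.

By (1) and (F2), the last condition says that $\varphi^{-1}x'\in O$. This holds exactly when $x'$ matches $x$. So the count is $N$ times the number of matches.

On the other hand, a set with color in $\Gamma$ has exactly one subset of color $\chi(Z)$. So the pairs correspond bijectively to the sets $Z^*=Z'+x'$ that are disjoint from $W'$ and satisfy $\chi(W'\cup Z^*)=\chi(U\cup Z)$ and $\chi(Z^*)\in\Gamma$. By Lemma 1, their number depends only on $\chi(W')$. This proves the claim.

*Step 3: the next round.* For $W'=W$, matching is an equivalence relation. For $W'=\pi W$, each $x'$ matches the nodes of at most one of its classes. The graphs have equally many nodes, so Step 2 gives a bijection $x\mapsto x'$ between the complements of $W$ and $\pi W$ that consists of matches. Extend it to $W$ by a $t$-faithful bijection $W\to\pi W$ from Step 1.

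Every $t$-faithful map used here restricts to a faithful bijection $W\to\pi W$. By Lemma 2, it sends $v$ to $\pi v$. Thus $wl^t(v[x/i])=wl^t((\pi v)[x'/i])$ for all $x$ and $i$. This completes the induction.

Finally, fix any $v$ and a frame $Y$ for $W_v$. The empty sets have the same color, so $H$ contains a set of color $\chi(W_v\cup Y)$. Lemma 2 gives a faithful map from $W_v$ into $H$. Hence some tuple of $H$ has the color of $v$ in every round. The color of one tuple in round $t+j$ determines the multiset of all colors in round $t$. So $G$ and $H$ are $j$-WL equivalent. ∎

## A.2 Proof of Theorem 2

### A.2.1 The Limit Graph and Its Properties

Suppose the theorem fails for $m$. Then for every $s$ there are a graph $G_s$ with $\mathrm{fm}(G_s)>s$, an $s$-stable coloring, and a nonempty set $S_s$ of at most $m$ nodes that has no frame of size at most $s$.

Take a nonprincipal ultraproduct. It is a graph on a set $V$, with a finite set $S$ and a coloring $\chi$ of all finite subsets. Throughout, "finite" has its ordinary meaning. An *internal* set is an ultraproduct of sets. It has a possibly nonstandard size and carries a uniform distribution. By Łoś's theorem, counting arguments on internal sets are valid, (S1)–(S3) hold for all finite sets, and we have the following.

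> **(M)** Suppose a finite set $U$ is partitioned so that nodes in the same cell have the same label, the same neighbors outside $U$, and equally many neighbors in each cell. Then all cells are singletons.

It suffices to find a finite frame for $S$. By Łoś's theorem, infinitely many $S_s$ then have a frame of the same size, which is a contradiction.

**Pair colors.** Write $\chi(xy)=\chi(\{x,y\})$, allowing $x=y$. A *fiber* is a color class of single nodes. A *relation* is the set of pairs whose color lies in a given internal set of colors. Relations are symmetric, and we also view them as $0/1$ matrices. We write $R(x)$ for the set of $R$-neighbors of $x$. Stability gives two facts.

- **(P1)** The number of $y$ with $\chi(xy)=c$ depends only on $c$ and the fiber of $x$. We call it the *valency* of $c$ at that fiber.
- **(P2)** For relations $R,Q$, the entry $(RQ+QR)_{xy}$ is determined by $\chi(xy)$. In particular, the composition $R\circ R$ is a relation.

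For (P2), note that $\chi(\{x,y,z\})$ and $\chi(xy)$ together determine $\{\!\{\chi(xz),\chi(yz)\}\!\}$. We write $R^{(2)}=R\circ R$ and $R^{(4)}=R^{(2)}\circ R^{(2)}$.

A relation, or a single color, is *thin* if its degrees have a finite bound. Being joined by a thin color is an equivalence relation, because $R^{(2)}$ is thin whenever $R$ is. The class of $x$ is its *galaxy* $\mathrm{gal}(x)$.

Put $\Delta(x,y)=\{z:\chi(xz)\ne\chi(yz)\}$. By (P2), its size is determined by $\chi(xy)$. Two nodes of the same fiber are *near twins* if $\Delta(x,y)$ is finite. This is also an equivalence relation.

**Unique subsets.** Define $\lambda(T)=\chi(T)$ for $|T|\le2$, and $\lambda(T)=\{\!\{\lambda(T-x):x\in T\}\!\}$ for larger finite $T$. Then $\chi$ determines $\lambda$, and every bijection that preserves pair colors preserves $\lambda$.

The *profile* of a node $x$ into a finite set $T$ is $\{\!\{\chi(xy):y\in T\}\!\}$. The value $\lambda(T)$ determines the number of subsets of each $\lambda$-color. Comparing the pair colors in $T$ and $T-x$, we see that it also determines the multiset of profiles into $T$ of the nodes of $T$.

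Call $Y\subseteq W$ *unique in $W$* if no other subset of $W$ has $\lambda$-color $\lambda(Y)$.

> **(U)** Let $Y_0\subseteq Y\subseteq W$, with $Y_0$ unique in $W$. If $u,u'\in W\setminus Y$ satisfy $\lambda(Y+u)=\lambda(Y+u')$, then they have the same fiber and the same profile into $Y_0$.

Indeed, consider the subsets of $Y+u$ of size $|Y_0|+1$ that contain a set of color $\lambda(Y_0)$. They are the sets $Y_0+y$ with $y\in(Y\setminus Y_0)+u$. Do the same for $u'$ and cancel the common terms. This gives $\lambda(Y_0+u)=\lambda(Y_0+u')$, and we compare the colors of singletons and pairs.

### A.2.2 Near Twins

**Lemma 3.** *If $x\neq y$ are near twins, then $\Delta(x,y)\subseteq\mathrm{gal}(x)\cup\mathrm{gal}(y)$.*

*Proof.* Let $K$ be their fiber, let $e=\chi(xy)$ have valency $r$, and let $d=|\Delta(x,y)|$. Put
$$t(p,q)=\#\{u:\chi(pu)=e,\ \chi(uq)\ne\chi(pq)\}.$$
Then $\sum_{p,q}t(p,q)=|K|rd$. By (P2), $t(p,q)+t(q,p)$ is determined by $\chi(pq)$.

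Let $z\in\Delta(x,y)\setminus\{x,y\}$. Both $t(x,z)$ and $t(y,z)$ are at least $1$. The nodes $x,y$ have at least $r-d$ common $e$-neighbors, and each counts towards one of these two numbers. By symmetry we may assume
$$t(x,z)\ge\max\{1,(r-d)/2\}\ge r/(d+2).$$
So at most $d(d+2)|K|$ unordered pairs have the color $a=\chi(xz)$, and $a$ has finite valency at $K$. If $z\in K$, then $a$ is thin and we are done.

Otherwise $t(z,p)=0$ for all $p$. So every $a$-neighbor $p$ of $z$ satisfies $t(p,z)\ge r/(d+2)$. Suppose there are infinitely many such $p$. For any finite $n$, we can greedily choose $n$ disjoint pairs $p_iu_i$ of color $e$ with $\chi(p_iz)=a\ne\chi(u_iz)$. Indeed, if $r$ is finite, the earlier pairs exclude only finitely many $p$. If $r$ is infinite, each $p$ has infinitely many choices of $u$.

Let $R$ be the matrix of the color $a$, and put $g_i=R(\mathbf 1_{p_i}-\mathbf 1_{u_i})$. Then $g_i(z)=1$ and $\|g_i\|^2\le d$. By (P2), the vector $Rg_i$ is supported on $\Delta(p_i,u_i)$. So, for fixed $i$, the inner product $\langle g_i,g_l\rangle=\langle Rg_i,\mathbf 1_{p_l}-\mathbf 1_{u_l}\rangle$ is nonzero for at most $d$ indices $l$. Hence
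$$n^2\le\Big\|\sum_i g_i\Big\|^2\le nd^2,$$
which fails for $n>d^2$. Thus $a$ is thin. ∎

We distinguish three kinds of fibers. By (P1), the conditions do not depend on the choice of $x\in K$.

- $K$ is *cellular* if $x$ has a near twin $y$ outside its galaxy. We fix such a color $e_K=\chi(xy)$; it has infinite valency. Here $\mathrm{gal}(x)\subseteq\Delta(x,y)$ is finite.
- $K$ is *crowded* if $\mathrm{gal}(x)\cap K$ is infinite. Then $K$ carries thin relations of arbitrarily large finite degree.
- $K$ is *plain* otherwise.

We use the same words for the nodes of these fibers.

**Lemma 4.** *Every cellular node has a plain node in its galaxy.*

*Proof.* Suppose the cellular node $x$ has none. Its galaxy is finite, so it consists of cellular nodes. Let $y$ be a near twin of $x$ in another galaxy. By (P1), $\mathrm{gal}(y)$ also consists of cellular nodes. Partition $U=\mathrm{gal}(x)\cup\mathrm{gal}(y)$ into classes of near twins. By Lemma 3, nodes in the same cell have the same colors to all nodes outside $U$.

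Let $u,u'$ share a cell, and let $C$ be any cell. Since the nodes of $C$ are cellular, they have a near twin $w\notin U$. Let $Q$ be the relation $|\Delta(p,q)|\le L$ inside the fiber of $w$. Take the finite bound $L$ so large that $Q(w)\cap U=C$. Let $E$ be the adjacency matrix. Since $\chi(uw)=\chi(u'w)$, (P2) gives
$$\sum_p(E_{up}-E_{u'p})Q_{pw}+\sum_p(Q_{up}-Q_{u'p})E_{pw}=0.$$

In the second sum, $Q_{up}\ne Q_{u'p}$ only if $p$ is in the cell of $u$. On that cell $E_{pw}$ is constant. Since $u,u'$ have the same $Q$-degree, the second sum vanishes.

In the first sum only $p\in U$ contribute. So $u$ and $u'$ have equally many neighbors in $C$. As $x,y$ share a cell, this contradicts (M). ∎

**Lemma 5.** *Let $x$ lie in a plain fiber $K$. There are at most two infinite internal sets such that, for all but finitely many $y\in K$, one of these sets $Q$ satisfies $|\Delta(x,y)\cap Q|\ge|Q|/10$.*

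*Proof.* We may assume that $K$ is infinite. Only finitely many colors inside $K$ are thin, so the others form a nonempty internal set. Among them, let $c$ have the least valency $D$.

Let $o(p,q)$ be the number of common $c$-neighbors of $p$ and $q$. It is determined by $\chi(pq)$. Since $\sum_qo(x,q)=D^2$, fewer than $2D$ nodes $q$ have $o(x,q)>0.8D$. So at most one non-thin color inside $K$ has $o>0.8D$.

If $o(x,y)\le0.9D$, the set of $c$-neighbors of $x$ works. If this covers all $y\in K\setminus\mathrm{gal}(x)$, we are done. Otherwise fix $y_0\in K\setminus\mathrm{gal}(x)$ with $o(x,y_0)>0.9D$, and let the second set be $\Delta(x,y_0)$. It is infinite because $K$ is not cellular.

Let $y\in K$ lie outside $\mathrm{gal}(x)\cup\mathrm{gal}(y_0)$, with $o(x,y)>0.9D$. Then $o(y,y_0)>0.8D$, so the pairs $xy$, $xy_0$ and $yy_0$ have the same color. Their sets $\Delta$ therefore have equal sizes. The symmetric difference of $\Delta(x,y)$ and $\Delta(x,y_0)$ lies in $\Delta(y,y_0)$. Hence $\Delta(x,y)$ contains at least half of $\Delta(x,y_0)$. ∎

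### A.2.3 Markers

**Lemma 6.** *Let $Z$ be finite and let $T_0$ be a thin relation. There is a finite set $B$, disjoint from $Z$ and with no $T_0$-neighbor in $Z$, such that:*

1. *$B$ is unique in $B\cup Z$;*
2. *nodes of $Z$ with the same fiber and the same profile into $B$ are near twins.*

*Proof.* Call a fiber *occupied* if it meets $Z$. Collect the sets of Lemma 5 for all plain $x\in Z$, and all infinite sets $\Delta(x,y)$ with $x,y\in Z$ in the same fiber. Split each set into its intersections with the occupied fibers and a remainder. Let $\mathcal Q$ be the finite family of the infinite parts. For each pair $(x,y)$ that gave one of these sets $\Delta(x,y)$, and for each non-exceptional pair in Lemma 5, some $Q\in\mathcal Q$ satisfies
$$|\Delta(x,y)\cap Q|\ge|Q|/20. \tag{2}$$

*Step 1: sampling.* Fix a large finite $q$, and create $q$ indices for each $Q\in\mathcal Q$. Independently for each index $i$, draw $p_i$ uniformly from its set $Q$. Then form a *unit*, which consists of a *head* $h_i$ and a finite list of further nodes, its *pad*.

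- If $Q$ lies in an occupied cellular fiber $K$, let $h_i$ be a uniform $e_K$-neighbor of $p_i$. By Lemma 4, some fixed thin color $f_K$ leads from $K$ to a plain fiber. The pad is one $f_K$-neighbor of $h_i$.
- If $Q$ lies in an occupied crowded fiber $K$, let $h_i=p_i$. The pad is $L_K(h_i)$, where $L_K$ is a fixed irreflexive thin relation inside $K$ of degree greater than $|Z|$.
- Otherwise $h_i=p_i$ and the pad is empty.

Pads are selected and listed by a fixed internal order of $V$. Call the following pairs *critical*:

- two nodes of $Z$ in the same fiber that are not near twins;
- a plain node of $Z$ and a node of a unit in the same fiber.

There are $O(q)$ critical pairs. We want $\Delta(x,y)$, for each critical pair, to contain the head of a unit that contains neither $x$ nor $y$.

Condition on the unit of $y$, if there is one. The probability that $y$ is exceptional in Lemma 5 is infinitesimal. Otherwise, by (2), some other $p_l$ lies in $\Delta(x,y)$, except with probability at most $(19/20)^{q-1}$. For a cellular index, Lemma 3 shows that $h_l$ and $p_l$ have the same colors to $x$ and $y$, unless $x$ or $y$ lies in the finite galaxy of $h_l$ or $p_l$. That event has infinitesimal probability, as does any overlap among the units and $Z$. So for large $q$ our requirement holds with probability at least $0.9$.

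Next draw a uniform internal map $\sigma$ from the pair colors to a large finite set. With probability at least $0.9$, it is injective on the colors that occur among $Z$ and the units. Call $\sigma(\chi(xy))$ the *reduced color* of $xy$. Fix $\sigma$, and the points $p_i$ of the cellular indices, so that the requirement holds for reduced colors with conditional probability at least $1/2$. The heads are now independent, and each is uniform on an infinite internal set.

*Step 2: making copies.* There are finitely many patterns of reduced colors on $Z$ and the units. So one pattern that meets the requirement has probability at least some real $\eta>0$.

Let $I$ be the number of indices, and draw $n$ independent units for each index. Apply Jensen's inequality once per index, as in [14]. With probability at least $\eta^{n^I}$, every choice of one unit per index has this pattern.

Let $T$ be a thin relation containing equality, $T_0$, all $L_K$ and $L_K^{(2)}$, and all thin colors at occupied cellular fibers. The probability that $T$ joins two different units, or a unit and $Z$, is infinitesimal. So for every finite $n$ we obtain such a system of units without any of these $T$-pairs.

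We now make each index homogeneous by passing to a subfamily, which can be kept arbitrarily large. By Ramsey's theorem, we may assume that the reduced color between different heads of one index is constant. For a cellular index we arrange the same between different pads. The heads of a cellular index are near twins, so by Lemma 3 each pad has one color to all heads other than its own. By pigeonhole, we may assume that its reduced value is the same for all pads of that index.

*Step 3: choosing multiplicities.* Let $t_1\ll t_1'\ll t_2\ll t_2'\ll\cdots$ be finite. Let $B$ consist, for each index $i$, of the heads of the first $t_i$ units and the pads of the first $t_i'$ units.

Let $u$ be a node of $Z$, or a node of $B$ in an occupied plain fiber. In the second case, $u$ is a head with an empty pad or the pad of a cellular head. The vector that counts the reduced colors from $u$ to $B$ is
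$$\sum_i\big(t_i\alpha_i(u)+t_i'\beta_i(u)\big),$$
up to an error of at most $2$ per coordinate, caused by the unit of $u$ itself. Here $\alpha_i(u)$ is the unit vector of the reduced color from $u$ to the heads of index $i$ in other units. The vector $\beta_i(u)$ is integral and bounded by the size of the pad.

The two nodes of a critical pair differ in some $\alpha_i$. If the multiplicities grow fast enough, their count vectors therefore differ by more than $2|Z|$ in some coordinate. This proves part 2.

*Step 4: uniqueness.* Suppose $B'\subseteq B\cup Z$ has $\lambda(B')=\lambda(B)$ and contains a node $x\in Z$. The profile of $x$ into $B'$ equals the profile of some $u\in B$ into $B$. These profiles include $\chi(xx)$ and $\chi(uu)$, so $x,u$ lie in the same occupied fiber $K$.

- If $K$ is plain, this contradicts Step 3, because $B$ and $B'$ differ in at most $2|Z|$ nodes.
- If $K$ is crowded, then $u$ has more than $|Z|$ neighbors in $B$ under $L_K\cup L_K^{(2)}$. But all such neighbors of $x$ in $B\cup Z$ lie in $Z$.
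- If $K$ is cellular, then $u$ is a head whose pad is in $B$. So $x$ has an $f_K$-neighbor in $B'$. This neighbor is a plain node of $Z$, which the first case excludes.

Hence $B'=B$. ∎

### A.2.4 Minimal Networks

Let $\Omega$ be the union of the finitely many galaxies that meet $S$. Define a matrix $M$ by $M_{uw}=\xi_{\chi(uw)}$, where the $\xi_c$ are independent indeterminates. We write $M[A,C]$ for the submatrix with rows $A$ and columns $C$, and we allow extra columns. Let $\Sigma_0$ be the family of indicator columns of the classes of near twins.

Choose a finite set $X$ with $S\subseteq X\subseteq\Omega$ that minimizes
$$\rho=\operatorname{rank}M[X,(\Omega\setminus X)\cup\Sigma_0].$$
Given a family $\Sigma$ of extra columns and finite sets $X\subseteq A\subseteq U\subseteq\Omega$, put
$$r_U(A)=\operatorname{rank}M[A,(U\setminus A)\cup\Sigma].$$
Call $U$ *linking* if $r_U(A)\ge\rho$ for all such $A$.

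A finite set has *width at most $w$* if it has an ordering in which every cut, meaning the submatrix between a prefix and the remaining suffix, has rank at most $w$. This property passes to subsets.

**Lemma 7.** *Let $U$ be an inclusion-minimal linking set with $r_U(X)=\rho$. Then $U$ has width at most $|X|$. Moreover, $U\setminus X$ has an ordering $y_1,\dots,y_p$ such that, on the columns $\Sigma\cup\{y_1,\dots,y_{i-1}\}$, the row of $y_i$ differs from every row in $U\setminus\{y_1,\dots,y_i\}$.*

*Proof.* For disjoint $A,C\subseteq U$ with $X\subseteq A$, put
$$f(A,C)=\operatorname{rank}M[A,C\cup\Sigma]+|U\setminus(A\cup C)|.$$
Then $f(A,C)\ge r_U(A)\ge\rho$. Call $(A,C)$ *tight* if $f(A,C)=\rho$. Every matrix satisfies the inequality [13]
$$\operatorname{rank}M[A,C]+\operatorname{rank}M[A',C']\ge\operatorname{rank}M[A\cap A',C\cup C']+\operatorname{rank}M[A\cup A',C\cap C'].$$
So the *meet* $(A\cap A',C\cup C')$ and the *join* $(A\cup A',C\cap C')$ of tight pairs are tight.

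By minimality, for each $y\in U\setminus X$ there is a tight pair $(A_y,C_y)$ that partitions $U-y$. For any such pair, $(A_y+y,C_y)$ and $(A_y,C_y+y)$ are tight too.

Suppose $(A,U\setminus A)$ is tight and $A\ne U$. By taking joins, for every $y\notin A$ we can choose its pair with $A\subseteq A_y$. Among all these choices, take one with $|A_y|$ least. Suppose $y'\in A_y\setminus A$. The meet of $(A_y,C_y+y)$ with a pair for $y'$ partitions $U-y'$, and its first part is smaller than $A_y$. This is impossible, so $A_y=A$.

Thus, on the columns $C_y\cup\Sigma$, the rows $A$ have rank $\rho-1$ and the rows $A+y$ have rank $\rho$. In particular, the row of $y$ differs from all rows in $A$.

Start from $A=X$ and add nodes in this way until $A=U$. Reversing the order of addition gives $y_1,\dots,y_p$. If we list $X$ first and then $y_p,\dots,y_1$, every cut has rank at most $\max\{|X|,\rho\}=|X|$. ∎

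The next lemma says that a set of bounded width leaves room for a landmark.

**Lemma 8.** *Let $K$ be crowded, let $T$ be a reflexive thin relation inside $K$, and let $w$ be finite. There is a reflexive thin relation $T'$ inside $K$ with the following property. For every $u\in K$ and every set $N$ of width at most $w$, some $z\in K$ satisfies $T(z)\subseteq T'(u)\setminus N$.*

*Proof.* We construct thin relations $T=T_0\subseteq T_1\subseteq\cdots$ with the following property. If a finite set $N$ meets every ball $T(z)\subseteq T_h(u)$, then $N\cap T_h(u)$ is nonempty, and each of its orderings has a cut of rank at least $h$. This is clear for $h=0$, and $T'=T_{w+1}$ proves the lemma.

Given $T_h$, choose a thin relation $Q\supseteq T_h$ inside $K$ whose degree is more than twice that of $T_h^{(4)}$. Put $T_{h+1}=Q^{(2)}$. Each $Q(u)$ contains nodes $u_1,u_2,u_3$ that are pairwise unrelated in $T_h^{(4)}$. Put $N_i=N\cap T_h(u_i)$. Pairs within one $N_i$ lie in $T_h^{(2)}$, and pairs from different $N_i$ do not.

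For $h=0$ we have three distinct nodes, and so a cut of rank at least $1$. For $h\ge1$, fix an ordering. Each $N_i$ has rank at least $h$ across some cut. Number the sets so that these three cuts occur in weakly increasing order. Then some $a\in N_1$ lies before the cut of $N_2$, and some $b\in N_3$ lies after it.

Take a nonsingular $h\times h$ submatrix $M_2$ across this cut in $N_2$, and border it by row $a$ and column $b$. In the new determinant, the part of degree $h$ in the indeterminates of $T_h^{(2)}$ is $\pm\xi_{\chi(ab)}\det M_2$, which is nonzero. So the cut has rank at least $h+1$. ∎

### A.2.5 Main Proof

*Step 1: landmarks.* Consider the galaxies $g\subseteq\Omega$ that meet some fiber in an infinite set. For each of them fix such a fiber $K_g$; it is crowded.

For each of these fibers $K$, apply Lemma 8 to the equality relation. This gives a reflexive thin relation $T_K$ such that no set of width at most $|X|$ contains a ball $T_K(u)$. Then apply Lemma 8 to $T_K^{(4)}$, at a fixed node of each $g\cap K_g$. We obtain a finite list of *candidates*
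$$F=\bigcup_gT_{K_g}^{(4)}(z_g),\qquad z_g\in g\cap K_g,$$
such that every set of width at most $|X|$ is disjoint from some candidate. If there is no such galaxy, the only candidate is empty.

We claim that some candidate $F$ is disjoint from $X$ and satisfies
$$\operatorname{rank}M[A,(\Omega\setminus(F\cup A))\cup\Sigma_0]\ge\rho\quad\text{for all finite }A\text{ with }X\subseteq A\subseteq\Omega\setminus F. \tag{3}$$
Otherwise, choose a violating set $A_F$ for every candidate disjoint from $X$. Let $U_0\subseteq\Omega$ be a finite set containing $X$, all candidates and all $A_F$. By the choice of $X$, the set $U_0$ is linking for the extra columns $\Sigma_0\cup(\Omega\setminus U_0)$.

A minimal linking subset $U$ has $r_U(X)=\rho$. By Lemma 7 it has width at most $|X|$, so it is disjoint from some candidate $F$. The matrix that defines $r_U(A_F\cap U)$ is then a submatrix of the one that violates (3). This contradiction proves the claim.

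Fix such an $F$, and put $D=\bigcup_gT_{K_g}(z_g)\subseteq F$.

*Step 2: the network.* Partition $\Omega$ by profile into $D$. Let $\Sigma_1$ be the indicator columns of the parts that are disjoint from $X$. From now on, $\Sigma=\Sigma_0\cup\Sigma_1$. We claim that some finite $U\subseteq\Omega\setminus F$ is linking.

Otherwise, by compactness of $2^{\Omega\setminus F}$, there is a set $A$ with $X\subseteq A\subseteq\Omega\setminus F$ and
$$\operatorname{rank}M[A,(\Omega\setminus(F\cup A))\cup\Sigma]<\rho.$$
By (3), $A$ is infinite, so $A\cap g$ is infinite for some galaxy $g$. The set $A$ meets fewer than $\rho$ classes of near twins, and hence finitely many fibers. So $g$ is one of the galaxies of Step 1.

Every node of $g$ has a thin color to $z_g\in D$, so only finitely many nodes share its profile into $D$. Thus $A$ meets infinitely many of the disjoint supports of the columns in $\Sigma_1$. The rank is then infinite, a contradiction.

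Take $U$ minimal. We have $r_U(X)=\rho$, because $\Sigma_1$ vanishes on $X$. Let $y_1,\dots,y_p$ be the ordering from Lemma 7. Apply Lemma 6 to $Z=U\cup D$ and $T_0=\bigcup_KT_K$ to obtain $B$. Put
$$W=B\cup D\cup U,\qquad Y_i=B\cup D\cup\{y_1,\dots,y_i\},\qquad Y=Y_p=W\setminus X.$$

*Step 3: $Y_0$ is unique in $W$.* Call a node $u$ *full* in a set if it lies in one of the fibers $K=K_g$ and the set contains $T_K(u)$. The number of full nodes can be read from the profiles, so it is determined by $\lambda$.

Let $u$ be full in $W$. If $u\in B$, then $T_K(u)\subseteq B$ by the choice of $B$. Otherwise $T_K(u)\subseteq U\cup D$. This ball is not contained in $U$, which has width at most $|X|$. So it meets some $T_K(z_g)$. It then lies in $F$, and hence in $D$. In both cases $u$ is full in $Y_0$.

A subset of $W$ with color $\lambda(Y_0)$ contains the unique set $B$. It has as many full nodes as $Y_0$, so every $z_g$ is full in it. Hence it contains $D$, and equals $Y_0$.

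*Step 4: every $Y_i$ is unique in $W$.* Suppose $Y_0,\dots,Y_i$ are unique. Let $u,u'\in W\setminus Y_i$ satisfy $\lambda(Y_i+u)=\lambda(Y_i+u')$. Apply (U) to each of $B,Y_0,\dots,Y_i$. The nodes $u,u'$ have the same fiber, the same profiles into $B$ and into $D$, and the same colors to $y_1,\dots,y_i$. By Lemma 6 they are near twins. Therefore
$$u\text{ and }u'\text{ have equal rows on the columns }\Sigma\cup\{y_1,\dots,y_i\}. \tag{4}$$
For $i<p$, Lemma 7 now shows that no $u\ne y_{i+1}$ in $W\setminus Y_i$ has $\lambda(Y_i+u)=\lambda(Y_{i+1})$. Every subset of $W$ with this color contains $Y_i$. So $Y_{i+1}$ is unique.

In particular, $Y$ is unique in $W\supseteq S\cup Y$. Since $\chi$ determines $\lambda$, this gives (F1).

*Step 5: $Y$ separates $X$.* Put $\kappa(u)=\chi(Y+u)$ for $u\in V\setminus Y$. Let $u,u'\in X$ have $\kappa(u)=\kappa(u')$. By (4), their rows agree on the columns $(U\setminus X)\cup\Sigma_0$. On the rows $X$, these columns have rank $\rho$, so they span all columns of $M[X,\Omega\setminus X]$. Hence $u,u'$ have the same colors to all of $\Omega\setminus X$. They are near twins, so Lemma 3 extends this to
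$$\chi(uw)=\chi(u'w)\qquad\text{for all }w\in V\setminus X. \tag{5}$$

Call $w\notin Y+u$ *good for $u$* if $Y$ is unique in $Y+u+w$. This is decided by $\chi(Y+u+w)$. For good $w$, that color determines $\{\!\{\kappa(u),\kappa(w)\}\!\}$. It also determines the adjacency $E_{uw}$, by inclusion-exclusion on numbers of edges. So (S3), applied to $Y+u$ and $Y+u'$, gives
$$\{\!\{(\kappa(w),E_{uw}):w\text{ good for }u\}\!\}=\{\!\{(\kappa(w),E_{u'w}):w\text{ good for }u'\}\!\}.$$

For $w\notin W$, replacing $u$ by $u'$ preserves all pair colors in $Y+u+w$, by (5). Such a $w$ is good for both nodes or for neither, and it contributes equally to both sides. Cancel these terms. By Step 4, every node of $X-u$ is good for $u$, and likewise for $u'$. So $u$ and $u'$ have equally many neighbors in each $\kappa$-class of $X$.

Together with (5), this shows that the $\kappa$-classes of $X$ satisfy the hypothesis of (M). So $\kappa$ is injective on $X\supseteq S$, which gives (F2). Thus $Y$ is a finite frame for $S$. ∎

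## A.3 Proof of Theorem 3

(1) The color $\chi(xy)$ determines the labels of $x,y$ and the number of other nodes adjacent to exactly one of them. So it determines whether they are twins. Hence $\chi(\{x\})$ determines the new label of the class of $x$.

Color a set of twin classes by the color of any set $S$ of representatives. This is well defined by invariance, and (S1) and (S2) are inherited. For (S3), the colors of $S$ and $S+x$ determine whether $x$ lies in a new class, and the size of that class. Dividing by this size gives the required counts. Every automorphism of a contracted graph lifts to the original graph, so the new coloring is invariant.

(2) Duplicator follows her winning strategy on the contracted graphs. Each of her bijections preserves labels, and therefore the sizes and types of classes. It also respects the classes that still carry pebbles. She lifts it to a bijection of nodes that respects the pebbled nodes. The resulting position is again a partial isomorphism. ∎

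## A.4 Proof of Theorem 4 and Its Corollaries

**Theorem 4.** Put $\ell=s(j)$ and $k=\max\{3,\ \ell,\ s((\ell+1)^{j+1})\}$. Suppose that $k(\leq)$-SetWL does not distinguish $G$ and $H$. Contract twins in both graphs until $G$ has become $G^\circ$. By Theorem 3(1), the resulting pair has a $k$-stable coloring. Theorem 2 supplies the frames required by Theorem 1, so this pair is $j$-WL equivalent. By Theorem 3(2), so are $G$ and $H$. ∎

**Corollary 4.1.** Let $U$ be the nonempty support of an equitable partition. In cases 1–3 we show $|U|>k$.

1. If $x,y$ share a cell, every node adjacent to exactly one of them lies in $U$.

2. A node outside $U$ that has one neighbor in $U$ has at least two. So the edges that meet $U$ form a subgraph of minimum degree at least two. It contains a cycle, whose length is at most $2|U|$.

3. In a CFI graph, each base edge $e$ gives a pair $e^0,e^1$. Each base node gives a gadget, whose nodes are the subsets of its incident edges of a fixed parity. A gadget node is adjacent to $e^1$ for each of its edges $e$, and to $e^0$ for the other incident edges. Each pair and each gadget has its own label.

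   Call $e$ *unsplit* if $\{e^0,e^1\}$ is a cell. Two nodes of a gadget differ on at least two edges, so a gadget that meets $U$ has at least two unsplit edges. The gadgets at both ends of an unsplit edge lie in $U$. So the unsplit edges contain a cycle of the base graph.

4. In a primitive strongly regular graph on $n$ nodes, any two nodes are distinguished by $\Omega(\sqrt n)$ nodes [10]. So case 1 covers all but finitely many of these graphs. For the rest, increase $k$ until it exceeds their orders; the initial color of the whole node set then identifies the graph. An imprimitive strongly regular graph is a disjoint union of equal cliques, or the complement of one, and reduces to a single node. ∎

**Corollary 4.2.** Suppose $j$-WL identifies the graphs in $\mathcal C$. Theorem 4 covers all but finitely many of them, and increasing $k$ covers the rest. The converse holds because $k(\leq)$-SetWL is bounded by $k$-WL [1]. ∎

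## A.5 Proof of Theorem 5

Choose $n\ge3$ with $2n>k$. The universe is $\mathbb Z_n\times\mathbb Z_3$, divided into blocks $\{i\}\times\mathbb Z_3$. For signs $(\sigma_i)_{i\in\mathbb Z_n}$, let the relation consist of the tuples
$$\big((i,a),\ (i,a+\epsilon),\ (i+1,b),\ (i+1,b+\sigma_i\epsilon)\big),\qquad i\in\mathbb Z_n,\ \ a,b\in\mathbb Z_3,\ \ \epsilon=\pm1.$$
In the first structure all signs are $+1$. In the second, $\sigma_0=-1$ and the others are $+1$.

Let $T$ have at most $k$ elements. Some block $i_0\in\{1,\dots,n\}$ contains at most one of them, so the structure induced on $T$ does not depend on $\sigma_{i_0}$. Every subset of $\mathbb Z_3$ is preserved by a reflection. Apply a reflection that preserves $T$ in each of the blocks $1,\dots,i_0$. This multiplies $\sigma_0$ and $\sigma_{i_0}$ by $-1$, and changes no other sign. So the two structures induce isomorphic substructures on $T$.

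The identity map therefore preserves all initial set colors. Refinement depends only on these colors and on inclusion between sets, so it preserves all later colors too.

In the pebble game, Spoiler keeps two pebbles on $((0,0),(0,1))$ in the first structure. With four more, he visits the pairs $((i,0),(i,1))$ in order around the cycle. Duplicator's pairs must also go once around the cycle, and they return with their orientation reversed. So 6-WL distinguishes the two structures. ∎
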